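# Mixtures of Typed Programs with Redundant Codes Cannot Learn a Biased Coin

Claude

*Autonomous unpublished manuscript*

## Abstract

Katayama's UCAI is a computable variant of AIXI that mixes the programs of a terminating language. We determine when such a mixture can learn from noise. Suppose that the mixture is closed under primitive recursive composition, and let $c\ge1$ be its asymptotic code length per fair coin toss. On every primitive recursive binary source with rational conditional probabilities bounded away from 0 and 1:

1) if $c=1$, the average squared error of its predictions tends to zero;
2) if $c>1$, then for every word, with high probability, the mixture is nearly certain at a positive fraction of the steps that this word comes next.

Systems T and F with ordinary grammar-based codes have $c>1$. Under Katayama's priors, an agent that bets on a coin of rational bias therefore has linear regret when it is told the rules of the game. When it is not told the rules, it almost surely errs infinitely often, provided that its horizon is nondecreasing with bounded lookahead. Adding suitable literals to the language reduces the regret of the first agent to any prescribed computable, nondecreasing, unbounded rate.

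## 1 Introduction

AIXI (Hutter, 2007) chooses its actions using a mixture of deterministic programs. Such a mixture can learn stochastic sources, because a monotone Turing machine can use its program tape as a supply of random bits. For example, Solomonoff's predictor bets on the wrong side of a computable biased coin only finitely often in expectation (Solomonoff, 1978).

Katayama (2018) replaces Turing machines by a terminating language, such as a typed λ calculus. He encodes programs according to the grammar, discards the ill-typed ones, and weights the others by their length. He proves that the resulting agent, UAI, has computable action values. After a small random perturbation of the prior, its actions are also computable with probability 1. The perturbed agent is called UCAI.

In this paper, we ask whether these results can be strengthened to include learning from noise. For ordinary codes the answer is negative, already for a single biased coin.

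Our main theorem is a dichotomy. Let $c$ be the number of bits that the mixture spends on each fair coin toss, and suppose that the language can compose programs by primitive recursive operations at constant cost. If $c=1$, the mixture learns, on average over time, every source in a class that includes all nondegenerate rational coins. If $c>1$, by however little, then on each of those sources it keeps becoming nearly certain of every possible continuation, with positive frequency.

We then show that ordinary typed calculi have $c>1$. This yields a linear regret bound for an agent that knows the rules of a betting game and only has to learn the coin. We also prove a weaker bound for an agent that has to learn the rules, and we construct codes that repair the first agent.

The lower bound has to overcome three problems.

**Problem 1.** Counting programs only shows that the logarithmic loss is too large. A predictor with too large a loss may still favor the correct outcome at every step.

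**Problem 2.** We do not know which programs dominate the posterior. Modifying an unknown program from step $n$ onward generally costs order $\log n$ bits, whereas a decision depends on constant factors.

**Problem 3.** Even excessive certainty causes no mistake if it always favors the likelier side of the coin.

We treat them as follows.

1. In place of the logarithmic loss, we study the sums $\sum_{|x|=n}P(x)^\beta$ for $\beta$ just below $1/c$. They can grow slowly only if the predictions are nearly deterministic.
2. We transform whole streams, using a tower of Ramanujan graphs. This determines the sums up to factors independent of $n$.
3. We use further transformations to turn the predicted word into any prescribed word, and the fair coin into any prescribed source.

The closest earlier result is by Hutter (2006). He shows that prediction by the *single shortest* program fails in some stochastic environments, where Solomonoff's mixture succeeds. Manoj and Srebro (2023) prove inconsistency of the shortest interpolating program under label noise. Grünwald and Langford (2007) and Ryabko (2016) construct misspecified classes on which Bayesian mixtures fail; see also Zhu et al. (2026) for agnostic classification. Leike and Hutter (2015) construct universal machines that make AIXI behave badly. Our lower bound concerns the full mixture, holds for every ordinary language and code, and uses a coin chosen independently of them. Mixtures of *probabilistic* primitive recursive forecasters do have regret guarantees (Leshem, 2026).

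Section 2 gives the definitions. Section 3 states the results, and Section 4 discusses their meaning and limits. All proofs are in Appendix A.

## 2 Preparation

### 2.1 Streams and Sources

Words and streams are finite and infinite binary sequences. We write $x_{1..n}$ for the first $n$ bits of $x$, and $[x]$ for the set of streams beginning with the word $x$. For a measure $P$ on streams, $P(x)=P([x])$ and $P(w\mid x)=P(xw)/P(x)$. Logarithms have base 2.

An *operator* maps one or two streams to a stream, in such a way that output bit $i$ is primitive recursive in $i$ and the inputs.

**Definition 1 (Noisy source).** A *noisy source* is a probability measure $\mu$ on streams such that $\mu(1\mid x)$ is a rational-valued primitive recursive function of $x$, with values in $[\gamma,1-\gamma]$ for some $\gamma>0$.

Examples are coins and Markov chains with positive rational probabilities. The fair coin is denoted by $\nu$.

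**Definition 2 (Frequent set).** Let $X\sim\mu$, and let $E$ be a set of words. Write $\#_N(E)$ for the number of $n<N$ with $X_{1..n}\in E$. The set $E$ is *$\mu$-frequent* if for every $\theta>0$ there is $\eta>0$ such that
$$\Pr[\#_N(E)\ge\eta N]\ge1-\theta\quad\text{for all large }N.$$

For a frequent set, $\mathbb E\,\#_N(E)=\Omega(N)$. By Fatou's lemma, also $\limsup_N\#_N(E)/N>0$ almost surely.

### 2.2 Typed Calculi and Their Priors

**Definition 3 (Coded calculus).** A *coded calculus* is a terminating typed λ calculus that defines all primitive recursive functionals of numbers and number-theoretic functions, with a code of the following form.

Terms are finite trees over a countable set of constructors, one of which is application. A constructor $f$ has an arity $k_f$ and a codeword of length $l_f$. The codewords form a prefix code, and terms are written in preorder. Specified constructors are followed by a type annotation in an arbitrary prefix code. Annotations do not affect computed values.

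The calculus is *ordinary* if both of the following hold.

- **(O1)** $\sum_f2^{-\alpha l_f}<\infty$ for some $\alpha<1$.
- **(O2)** Some unannotated tree $t_0$ is never a subtree of a well-typed term with its annotations removed.

Condition (O1) holds for every finite set of constructors. It also permits de Bruijn indices in unary or in the Elias gamma code. In Gödel's System T and in System F, (O2) holds with $t_0=(\lambda x.xx)(\lambda x.xx)$.

A *program* $q$ is a closed term of type $\mathrm{Nat}\to\mathrm{Nat}$, and $l(q)$ is its code length. Its stream $\omega_q$ consists of the parities of $q(1),q(2),\dots$.

**Definition 4 (Admissible prior).** A probability distribution $\rho$ on programs is *admissible* if $\rho(q)2^{l(q)}$ lies between two positive constants. Its *mixture* is the measure $P(B)=\sum_{q:\,\omega_q\in B}\rho(q)$.

Katayama uses $\xi_1(q)=2^{-l(q)}$ and a random perturbation $\xi_2$ satisfying $(1-\delta)\xi_1\le\xi_2\le\xi_1$, where $0<\delta<1$. After normalization, both are admissible, whatever the random bits are.

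### 2.3 UAI and the Betting Game

UAI has a class of deterministic environments, a prior $\rho$ on it, and a horizon function $m(k)\ge k$. A *plan* chooses each action from the preceding perceptions. After a history $h$ of $k-1$ steps, UAI chooses an action $a$ maximizing
$$Q(h,a)=\max_{\text{plans starting with }a}\ \sum_{q\text{ consistent with }h}\rho(q)\cdot\bigl(\text{reward of the plan in }q\text{ during steps }k,\dots,m(k)\bigr).$$
This is Katayama's alternating sum and maximum, written in terms of plans. UCAI is the case of the prior $\xi_2$. Our results hold for every way of breaking ties.

In the *betting game*, a coin $\mu_p$ shows 1 with rational probability $p\in(1/2,1)$. At step $k$, the agent bets $a_k\in\{0,1\}$. It then perceives the pair consisting of the toss $X_k$ and a reward, which is 1 if $a_k=X_k$ and 0 otherwise.

A bet on 0 is a *mistake*. The *regret* after $N$ steps is $2p-1$ times the expected number of mistakes.

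We consider two classes of environments, both indexed by programs.

- In the **informed model**, the program $q$ produces the tosses $\omega_q$, and rewards follow the rules of the game.
- In the **full model**, $q$ receives a standard numerical code of $a_{1..k}$. The last two bits of its output are the observation and the reward at step $k$.

## 3 Contributions

### 3.1 A Dichotomy for Mixtures

The dichotomy uses only one property of the language.

**Definition 5 (Compositional measure).** A probability measure $P$ on streams is *compositional* if, for every two-argument operator $F$, there is $\kappa_F>0$ such that
$$P(B)\ge\kappa_F\,(P\times P)(F^{-1}B)\quad\text{for all Borel sets }B.$$
Its *rate* is
$$c=\lim_{n\to\infty}\frac{z_n}{n},\qquad z_n=2^{-n}\sum_{|x|=n}\log\frac1{P(x)}.$$

One-argument operators are included by ignoring the second argument. Lemma 2 shows that the limit exists and that $1\le c<\infty$.

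**Theorem 1 (Dichotomy).** *Let $P$ be compositional with rate $c$, and let $\mu$ be a noisy source.*

*(a) If $c=1$, then for $X\sim\mu$,*
$$\frac1N\sum_{n<N}\mathbb E\bigl(P(1\mid X_{1..n})-\mu(1\mid X_{1..n})\bigr)^2\longrightarrow0.$$

*(b) If $c>1$, then for every word $w$ and every $\epsilon>0$, the set $\{x:P(w\mid x)\ge1-\epsilon\}$ is $\mu$-frequent.*

For example, take $c>1$ and a coin that shows 1 with probability $0.99$. At a positive fraction of the steps, the mixture gives probability at least $0.999$ to the next thousand tosses all being 0.

**Theorem 2 (Rate of typed calculi).** *The mixture of an admissible prior on a coded calculus is compositional. If the calculus is ordinary, its rate exceeds 1.*

Katayama observes that discarding ill-typed programs only multiplies the remaining weights by a constant. Theorem 2 shows that it nevertheless has a cost: under (O1), even a complete prefix code for the grammar becomes redundant on the programs that remain.

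### 3.2 Lower Bounds for UAI and UCAI

**Theorem 3 (Linear regret).** *Take an ordinary calculus, an admissible prior, any horizon function, and any rational $p\in(1/2,1)$. In the informed model, the set of toss sequences after which UAI makes a mistake is $\mu_p$-frequent. In particular, its regret is $\Theta(N)$.*

The informed model is the direct counterpart of Solomonoff prediction, whose regret in this game is $O(1)$.

In the full model, the agent's own actions are inputs to its hypotheses. For a history $h$ of the game and a word $y$, let $h[y]$ be the extension of $h$ in which every bet is 1 and the tosses are $y$.

**Theorem 4 (The full model).** *Take an ordinary calculus, an admissible prior, and a rational $p\in(1/2,1)$. Suppose that $m$ is nondecreasing and $m(k)-k$ is bounded. In the full model:*

*(a) for every history $h$ of the game, the set $\{y:Q(h[y],0)>Q(h[y],1)\}$ is $\mu_p$-frequent;*

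*(b) when UAI chooses its own actions, it almost surely makes infinitely many mistakes.*

Part (a) says that an agent that is shown optimal play recommends the wrong bet at a positive fraction of the steps.

### 3.3 Repairing the Code

A *literal* for a word $v$ is a constant abbreviating a program with stream $v000\cdots$. An *extension by literals* puts 0 in front of each old codeword and adds literals whose codewords begin with 1. It preserves termination and the set of definable functions.

**Theorem 5 (Sharpness).** *Every ordinary calculus has the following extensions by literals, each with a decidable set of new codewords.*

*(a) For every integer $b\ge1$, there is an ordinary extension in which every admissible prior has $1<c\le1+1/b$.*

*(b) For every computable, nondecreasing, unbounded $f:\mathbb N\to\mathbb N$, there is an extension in which UAI with the informed model has regret $O(f(N))$. This holds for every admissible prior, horizon function, and rational $p\in(1/2,1)$.*

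Thus arbitrarily small redundancy already causes linear regret, while a different code for the same functions gives arbitrarily slow computable growth.

The proofs of Theorems 1–5 are in Appendix A.3.

## 4 Conclusions

For a compositional mixture, learning noisy sources in the sense of Theorem 1(a) is equivalent to having rate 1. Ordinary codes for typed calculi do not meet this condition. A stronger ordinary calculus does not help, and neither does a bounded reweighting such as the one that makes UCAI computable. Suitable literals do help.

These results do not contradict Katayama's computability theorems. They limit the learning guarantees that can be added to them.

Our bounds have two limitations. First, we give no numerical value for the frequency of mistakes, and it may be very small. Second, in the full model we prove only infinitely many mistakes along the agent's own trajectory, and only for nondecreasing horizons with bounded lookahead. We leave open whether the regret is linear there.

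## A The Detailed Proofs

Appendix A.1 collects facts about transformations of streams. Appendix A.2 treats the fair coin, and Appendix A.3 proves the theorems.

In the first two parts, $P$ is compositional and $Z(x)=-\log P(x)$. Norms and expectations of functions on $\{0,1\}^n$ refer to the uniform distribution.

### A.1 Transformations of Streams

**Lemma 1 (Short extensions).** *Let $\mu$ be a noisy source and $E$ a set of words. Let $\psi$ assign a word of length at most $\ell$ to each $x\in E$, and put $E^\psi=\{x\psi(x):x\in E\}$. With probability tending to 1,*
$$\#_N(E^\psi)\ge\frac{\gamma^\ell\,\#_N(E)-N^{2/3}}{\ell+1}.$$
*In particular, if $E$ is $\mu$-frequent, so is $E^\psi$.*

*Proof.* Let $Y_n$ indicate that $X_{1..n}\in E$ and that $X$ continues with $\psi(X_{1..n})$. When $X_{1..n}\in E$, we have $\mathbb E[Y_n\mid X_{1..n}]\ge\gamma^\ell$.

The bounded variables $Y_n-\mathbb E[Y_n\mid X_{1..n}]$ are uncorrelated at distances greater than $\ell$. Their sum over $n<N$ therefore has variance $O(N)$. Finally, $\sum_{n<N}Y_n\le(\ell+1)\#_N(E^\psi)+\ell$. Chebyshev's inequality gives the claim. ∎

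A *tree automorphism* is a bijection of words that preserves lengths and the prefix relation. It acts on streams and preserves $\nu$.

**Lemma 2 (Consequences of compositionality).**

*(a) There is $C$ with $Z(x)\le C|x|$ for all $x$.*

*(b) If $F_1,F_2,\dots$ are two-argument operators, primitive recursive uniformly in the index, there is $C$ such that for all $j$ and $B$,*
$$P(B)\ge(2j)^{-C}(P\times P)(F_j^{-1}B).$$

*(c) The rate exists, and $1\le c<\infty$.*

*(d) For a primitive recursive tree automorphism $g$, there is $K$ with $K^{-1}\le P(g(x))/P(x)\le K$ for all $x$. Moreover, if $g(xw)=g(x)w'$, then*
$$1-P(w'\mid g(x))\le K^2\bigl(1-P(w\mid x)\bigr).$$

*Proof.* Prepending a bit and deleting the first bit are operators. Hence there is $\kappa>0$ such that
$$\kappa^{|v|}P(B)\le P(vB)\le\kappa^{-|v|}P(B)\tag{1}$$
for all $v$ and $B$, where $vB=\{v\omega:\omega\in B\}$. This proves (a).

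For (b), let $\bar j$ be $1^k0$ followed by the binary numeral of $j$, where $k$ is the length of that numeral. These words are prefix-free, and $|\bar j|\le2\log j+3$. Define
$$F(\bar j\omega,\omega')=\bar j\,F_j(\omega,\omega'),$$
and let $F$ copy its first argument if that begins with no such codeword. This is an operator: to compute bit $i$, look for a codeword within the first $i-1$ bits, and copy bit $i$ if there is none. Using (1) twice,
$$P(B)\ge\kappa^{|\bar j|}P(\bar jB)\ge\kappa_F\,\kappa^{2|\bar j|}(P\times P)(F_j^{-1}B).$$

For (c), take $F_j(\omega,\omega')=\omega_{1..j}\omega'$. Then $z_{j+n}\le z_j+z_n+C\log(2j)$. Iterating gives
$$\limsup_n\frac{z_n}n\le\frac{z_j+C\log(2j)}j$$
for every $j$, so the limit exists and is finite. Jensen's inequality gives $z_n\ge n$.

For (d), both $g$ and $g^{-1}$ are operators, which gives the first claim. Hence conditional probabilities change by a factor of at most $K^2$. Sum over the continuations of length $|w|$ other than $w$. ∎

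We use the following theorem of Marcus et al. (2015), in the form given by Hall et al. (2018, Corollary 1.3). *Every finite connected $D$-regular bipartite graph, with multiple edges allowed, has a 2-covering whose new eigenvalues have absolute value at most $2\sqrt{D-1}$.*

**Lemma 3 (Expanding automorphisms).** *For every $d\ge3$ there are primitive recursive tree automorphisms $g_s$, indexed by $s\in\{0,1\}^d$, with the following property. For every $n$ and every $f:\{0,1\}^n\to\mathbb R$ of mean zero,*
$$\|Af\|_2^2\le2^{-(d-2)}\|f\|_2^2,\qquad\text{where }Af=2^{-d}\sum_sf\circ g_s.$$

*Proof.* Put $D=2^d$. We define the $g_s$ level by level. Let $G_n$ be the bipartite graph on two copies of $\{0,1\}^n$, with an edge from $x$ to $g_s(x)$ for each $s$. Thus $G_0$ consists of $D$ parallel edges.

A 2-covering of $G_n$ is specified by a bit $\chi(x,s)$ on each edge. It is the graph $G_{n+1}$ obtained from
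$$g_s(xa)=g_s(x)\,(a\oplus\chi(x,s)).$$
Choose the coverings by the cited theorem. Apart from one copy each of $\pm D$, all eigenvalues then have absolute value at most $2\sqrt{D-1}<D$. In particular, the graphs stay connected. Their eigenvalues are the singular values of $DA$ and their negatives, which gives the inequality.

To make the construction primitive recursive, take the first suitable $\chi$ at each level. Suitability is a positive semidefiniteness test for a rational matrix. ∎

We next convert between a noisy source $\mu$ and the fair coin by interval coding, as in Zvonkin and Levin (1970). Because operators must be total, we bound the number of input bits that they read.

Starting from $[0,1)$, divide each half-open interval $I_x$ into a left part $I_{x0}$ and a right part $I_{x1}$, so that $I_x$ has length $\mu(x)$. Define the dyadic intervals $J_v$ in the same way from $\nu$. A uniform point $u\in[0,1)$ determines streams $X\sim\mu$ and $V\sim\nu$ through the conditions $u\in I_{X_{1..n}}\cap J_{V_{1..n}}$.

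For a positive integer $L$, call $u$ *$L$-safe* if for all $t\ge1$,
$$J_{V_{1..Lt}}\subseteq I_{X_{1..t}}\qquad\text{and}\qquad I_{X_{1..Lt}}\subseteq J_{V_{1..t}}.$$

Define an operator $\Phi_L$ as follows. On input $\omega$, let $p_t$ be the left endpoint of $J_{\omega_{1..Lt}}$. Having output a word $y$ of length $t-1$, output 1 if $p_t$ is at least the left endpoint of $I_{y1}$, and output 0 otherwise. Define $\Psi_L$ by exchanging $I$ and $J$.

**Lemma 4 (Changing the source).** *The probability that $u$ is $L$-safe tends to 1 as $L\to\infty$. Suppose that $u$ is $L$-safe, $x$ is a prefix of $X$, and $v$ is a prefix of $V$.*

*(a) If $J_v\subseteq I_x$, then $\Phi_L$ maps $[v]$ into $[x]$.*

*(b) If $I_x\subseteq J_v$, then $\Psi_L$ maps $[x]$ into $[v]$.*

*Proof.* A safety condition can fail at $t$ only if the interval of level $Lt$ containing $u$ also contains a dividing point of level $t$ of the other partition. There are fewer than $2^t$ such points. The total failure probability is thus at most $2\sum_{t\ge1}2^t(1-\gamma)^{Lt}$, which tends to zero.

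For (a), take $\omega\in[v]$. It suffices to show that $p_t\in I_{x_{1..t}}$ for all $t\le|x|$. If $Lt\ge|v|$, then $p_t\in J_v\subseteq I_x$. Otherwise $p_t\in J_{V_{1..Lt}}$, and safety applies. Part (b) is symmetric. ∎

### A.2 Near Certainty on the Fair Coin

The first step is the standard deduction of concentration from a spectral gap (cf. Gromov and Milman, 1983).

**Lemma 5 (Bounded variance).** *There is $\sigma>0$ such that $\|Z-z_n\|_2\le\sigma$ on $\{0,1\}^n$ for every $n$.*

*Proof.* Use Lemma 3 with $d=4$, and put $f=Z-z_n$. By Lemma 2(d), $|f-Af|\le C$ for a constant $C$ independent of $n$. Hence $\|f\|_2\le C+\frac12\|f\|_2$. ∎

For $|x|=n$, put $W_n(x)=2^{z_n}P(x)$. This compares the weight of $x$ with that of a typical word.

The next lemma must reach every exponent below $1/c$. To achieve this, we use nearly optimal expanders, and we let the language encode walks on them at its own rate $c$.

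**Lemma 6 (Bounded moments).** *If $0<\beta<1/c$, then $\sup_n\mathbb E\,W_n^\beta<\infty$.*

*Proof.* Choose $c'>c$ and $d\ge3$ with $\beta c'd<d-2$. Take the automorphisms of Lemma 3. For a word $s$ consisting of $j$ blocks $s_1,\dots,s_j$ of length $d$, put $g_s=g_{s_j}\circ\dots\circ g_{s_1}$. Applying Lemma 2(b) to $F_j(\omega,\omega')=g_{\omega_{1..dj}}(\omega')$ gives
$$Z(g_s(x))\le Z(x)+Z(s)+C\log(2j).\tag{2}$$

Put $t_j=z_{dj}+4\sigma+C\log(2j)$, and consider the following subsets of $\{0,1\}^n$:
$$S=\{Z<z_n-t_j\},\qquad T=\{Z\ge z_n-2\sigma\}.$$
By Lemma 5, $\nu(T)\ge3/4$. By the same lemma, at least three quarters of the words $s$ satisfy $Z(s)\le z_{dj}+2\sigma$. For such an $s$ and any $x\in S$, inequality (2) gives $g_s(x)\notin T$.

Therefore $A^j1_T\le1/4$ on $S$, and
$$\tfrac14\nu(S)\le\|A^j1_T-\nu(T)\|_2^2\le\tfrac14\,2^{-(d-2)j}.$$

There is $C'$ with $t_j\le c'dj+C'$ for all $j\ge1$. Hence, for all $n$ and all $j\ge1$,
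$$\nu\bigl(\log W_n>c'dj+C'\bigr)\le2^{-(d-2)j}.$$
It follows that
$$\mathbb E\,W_n^\beta\le2^{\beta(c'd+C')}\sum_{j\ge0}2^{(\beta c'd-d+2)j}<\infty.\qquad∎$$

The use of fractional moments below resembles localization arguments for directed polymers (Comets et al., 2003).

**Lemma 7 (Some word is nearly certain).** *Suppose that $c>1$. For every $b\ge1$ and $0<\epsilon<1$, the following set is $\nu$-frequent:*
$$E=\Bigl\{x:\ b\text{ divides }|x|,\ \max_{|w|=b}P(w\mid x)\ge1-\epsilon\Bigr\}.$$

*Proof.* Define $a>0$ by $2^{3a}=(1-\epsilon)^{1/c-1}$. Choose $0<\beta<\beta'<1/c$ with $b(1-\beta c)<a$. For every $x$ of length divisible by $b$,
$$\sum_{|w|=b}P(w\mid x)^\beta\ge\Bigl(\max_{|w|=b}P(w\mid x)\Bigr)^{\beta-1}\ge\begin{cases}1&\text{if }x\in E,\\2^{3a}&\text{if }x\notin E.\end{cases}\tag{3}$$

Fix $0<\theta<1$, and put $\tau=1-\beta/\beta'$. There are constants $M_0,m_0>0$ such that, for all $n$ and all $U\subseteq\{0,1\}^n$,
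$$\mathbb E[W_n^\beta1_U]\le M_0\,\nu(U)^\tau,\qquad\mathbb E[W_n^\beta1_U]\ge m_0\quad\text{if }\nu(U)\ge\theta/2.\tag{4}$$
The upper bound follows from Hölder's inequality and Lemma 6 for $\beta'$. For the lower bound, Lemma 5 shows that $\log W_n\ge-2\sigma/\sqrt\theta$ outside a set of measure at most $\theta/4$. Put $\Lambda=M_0/m_0$.

Let $B$ be any event with $\nu(B)\ge\theta$. We show that $E$ is visited often on $B$, with constants independent of $B$.

Let $U_i$ be the set of words $x$ of length $bi$ such that $\nu(B\mid x_{1..bj})\ge\theta/2$ for all $0\le j\le i$. Viewed as events, the $U_i$ decrease. The complement of $U_i$ is a disjoint union of cylinders on which $B$ has conditional probability less than $\theta/2$. Hence $\nu(B\setminus U_i)\le\theta/2$, and so $\nu(U_i)\ge\theta/2$. Put
$$S_i=\sum_{x\in U_i}P(x)^\beta,\qquad e_i=\nu(U_i\cap E),\qquad r_i=\nu(U_i)-\nu(U_{i+1}).$$

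By (4), the words in $E$ contribute a fraction of at most $\Lambda e_i^\tau$ to $S_i$. By (3) and the inequality of arithmetic and geometric means,
$$\sum_{x\in U_i}\sum_{|w|=b}P(xw)^\beta\ge S_i\,2^{3a(1-\Lambda e_i^\tau)}.$$
The words $xw$ in this sum that lie outside $U_{i+1}$ have measure $r_i$. By (4) again, the sum is at most $S_{i+1}(1+\Lambda r_i^\tau)$.

Take logarithms and average over $i<R$. Since $S_0=1$ and $\log(1+t)\le2t$,
$$3a\Bigl(1-\frac\Lambda R\sum_{i<R}e_i^\tau\Bigr)\le\frac{\log S_R}R+\frac{2\Lambda}R\sum_{i<R}r_i^\tau.\tag{5}$$

We have $S_R\le M_0\,2^{bR-\beta z_{bR}}$. Also $\sum_ir_i\le1$, so concavity gives $R^{-1}\sum_{i<R}r_i^\tau\le R^{-\tau}$. The right-hand side of (5) is therefore at most $b(1-\beta c)+o(1)$, uniformly in $B$. For large $R$, it is at most $2a$. Using concavity once more,
$$\frac1R\sum_{i<R}e_i\ge e_*:=(3\Lambda)^{-1/\tau}.$$

Each word in $U_i$ gives $B$ conditional probability at least $\theta/2$. Consequently,
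$$\mathbb E[\#_{bR}(E)\,1_B]\ge\theta e_*R/2.$$
The event $B=\{\#_{bR}(E)<\theta e_*R/2\}$ violates this inequality. Its probability must therefore be less than $\theta$ for all large $R$. Taking $R=\lfloor N/b\rfloor$ finishes the proof. ∎

**Lemma 8 (Any prescribed word is nearly certain).** *Suppose that $c>1$. Let $b\ge1$, and let $\phi$ be a primitive recursive map from words to $\{0,1\}^b$. For every $0<\epsilon<1$, the set $\{x:P(\phi(x)\mid x)\ge1-\epsilon\}$ is $\nu$-frequent.*

*Proof.* We first treat
$$E_0(\epsilon)=\{x:\ b\text{ divides }|x|,\ P(0^b\mid x)\ge1-\epsilon\}.$$
Fix $\theta>0$. Choose $k\ge1$ with $(1-2^{-b})^k\le\theta$, and put $\ell=kb$. Call a word of length $\ell$ *good* if one of its $k$ consecutive blocks is $0^b$.

For $s\in\{0,1\}^\ell$, let $h_s$ be bitwise addition of the periodic stream $sss\cdots$. Let $K$ be a constant of Lemma 2(d) that works for all these finitely many automorphisms.

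Apply Lemma 7 with $\ell$ and $\epsilon/K^2$. For some $\eta>0$ and all large $N$, the following holds with probability at least $1-\theta$. There are at least $\eta N$ multiples $n<N$ of $\ell$ at which some word $w_n$ of length $\ell$ satisfies $P(w_n\mid X_{1..n})\ge1-\epsilon/K^2$.

Choose $s$ uniformly and independently of $X$. Each $w_n\oplus s$ fails to be good with probability at most $\theta$. By Markov's inequality, at least half of these words are good with probability at least $1-2\theta$.

The stream $h_s(X)$ again has distribution $\nu$. By Lemma 2(d), we conclude that $\Pr[\#_N(E')\ge\eta N/2]\ge1-3\theta$, where
$$E'=\{x:\ \ell\text{ divides }|x|,\ P(w\mid x)\ge1-\epsilon\text{ for some good }w\}.$$

For $x\in E'$, write the good word as $w=y0^by'$ with $|y|$ divisible by $b$. Then $P(0^b\mid xy)\ge P(w\mid x)$, so $xy\in E_0(\epsilon)$. By Lemma 1, for large $N$ there are linearly many visits to $E_0(\epsilon)$ with probability at least $1-4\theta$. Since $\theta$ was arbitrary, $E_0(\epsilon)$ is $\nu$-frequent.

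Now define a primitive recursive tree automorphism $g$, block by block, by
$$g(xy)=g(x)\bigl(y\oplus\phi(g(x))_{1..|y|}\bigr)\qquad(b\text{ divides }|x|,\ |y|\le b).$$
For such $x$, it satisfies $g(x0^b)=g(x)\phi(g(x))$. If $K'$ is its constant in Lemma 2(d), then $g$ maps $E_0(\epsilon/K'^2)$ into the required set. Since $g$ preserves $\nu$, that set is frequent. ∎

### A.3 Proofs of the Main Theorems

*Proof of Theorem 1.* We use the coupling of $X\sim\mu$ and $V\sim\nu$ from Lemma 4.

**(a)** By Lemma 5 and the Borel–Cantelli lemma, $Z(V_{1..n})/n\to1$ almost surely.

Put $x=X_{1..N}$ and $n=\lceil\log(1/\mu(x))+\sqrt N\rceil$, so that $\sqrt N\le n=O(N)$. Given $x$, the point $u$ is uniform on $I_x$. Hence $J_{V_{1..n}}\subseteq I_x$, except with probability at most $2^{1-\sqrt N}$. If this inclusion holds and $u$ is $L$-safe, Lemma 4(a) gives $P(x)\ge\kappa_{\Phi_L}P(V_{1..n})$.

Since $L$ is arbitrary, the positive part of $N^{-1}\log(\mu(x)/P(x))$ tends to zero in probability. It is bounded by Lemma 2(a), so its expectation also tends to zero. The chain rule for relative entropy and Pinsker's inequality give
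$$2\sum_{t<N}\mathbb E\bigl(P(1\mid X_{1..t})-\mu(1\mid X_{1..t})\bigr)^2\le\mathbb E\log\frac{\mu(X_{1..N})}{P(X_{1..N})},\tag{6}$$
which proves (a).

**(b)** Choose $b$ with $2^{-b}\le\gamma^{|w|+1}/4$. For a word $v$ of length $n$, let $x=x(v)$ be the shortest word such that $I_x$ contains the midpoint of $J_v$ and $\mu(x)\le2^{-n-1}$. Then
$$I_x\subseteq J_v,\qquad\gamma\,2^{-n-1}<\mu(x)\le2^{-n-1}.\tag{7}$$
The interval $I_{xw}$ has length greater than $2\cdot2^{-n-b}$. It therefore contains some $J_{v''}$ with $|v''|=n+b$. Take the leftmost one, and define $\phi(v)$ by
$$v\,\phi(v)=v':=v''01.$$
The map $\phi$ is primitive recursive, and its values have length $b+2$.

Fix $\theta>0$. Choose $L$ such that $(1-\gamma)^{L-1}\le1/2$ and $u$ is $L$-safe with probability at least $1-\theta$. Then $|x(v)|\le(L-1)(n+1)$. Choose $0<\epsilon'<1$ with
$$\frac{\epsilon'}{(1-\epsilon')\,\kappa_{\Phi_L}\kappa_{\Psi_L}}\le\epsilon.$$

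Call $n$ a *hit* if $v=V_{1..n}$ satisfies $P(\phi(v)\mid v)\ge1-\epsilon'$ and $v'$ is a prefix of $V$. By Lemmas 8 and 1, there is $\eta>0$ such that, for all large $N$, the following holds with probability at least $1-2\theta$: the point $u$ is $L$-safe, and there are at least $\eta N$ hits below $N$.

On this event, consider a hit $n\ge|w|$. We have
$$u\in J_{v'}\subseteq J_{v''}\subseteq I_{xw}\subseteq I_x\subseteq J_v.$$
Lemma 4(a) gives $P(xw)\ge\kappa_{\Phi_L}P(v')$.

We claim that $\Psi_L$ maps $[x]\setminus[xw]$ into $[v]\setminus[v']$. Let $\omega\in[x]\setminus[xw]$. Its image lies in $[v]$ by Lemma 4(b). For $t>n$, we have $Lt\ge|xw|$, so the points $p_t$ used by $\Psi_L$ lie in $I_{\omega_{1..|xw|}}$. This interval is disjoint from $I_{xw}$, and hence lies wholly on one side of $J_{v''}$. If the output begins with $v''$, all its later bits are therefore equal. In particular, it cannot begin with $v''01$, which proves the claim.

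It follows that
$$1-P(w\mid x)\le\frac{P(x)-P(xw)}{P(xw)}\le\frac{P(v)-P(v')}{\kappa_{\Phi_L}\kappa_{\Psi_L}P(v')}\le\epsilon.$$

By (7), a given $x$ arises from at most $1+\log(1/\gamma)$ hits. Thus at least $(\eta N-|w|)/(1+\log(1/\gamma))$ prefixes of $X$ of length less than $LN$ satisfy $P(w\mid x)\ge1-\epsilon$. Since $\theta$ was arbitrary, (b) follows. ∎

*Proof of Theorem 2.* Let the closed term $\hat F$ define an operator $F$. The map $(q,q')\mapsto\hat F\,q\,q'$ is injective, and the resulting program has length $l(q)+l(q')+O(1)$. Admissibility gives $\rho(\hat F\,q\,q')\ge\kappa_F\rho(q)\rho(q')$. Summing proves compositionality.

Now suppose that the calculus is ordinary. We use a weighted form of the forbidden-subterm argument of Bendkowski et al. (2016). For an unannotated tree $t$, let $\pi(t)$ be the product of $2^{-l_f}$ over its nodes. Kraft's inequality gives $\sum_t\pi(t)\le1$.

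Let $u_h(\alpha)$ be the sum of $\pi(t)^\alpha$ over the trees of height at most $h$ that avoid $t_0$. Leaves have height 1, so $u_0=0$. Let $h_0$ be the height of $t_0$. Then
$$u_{h+1}(\alpha)\le\sum_f2^{-\alpha l_f}u_h(\alpha)^{k_f},\tag{8}$$
and for $h\ge h_0$ we may subtract $\pi(t_0)^\alpha$ from the right-hand side.

For each fixed $h$, we have $u_h(\alpha)\to u_h(1)\le1-\pi(t_0)$ as $\alpha\uparrow1$. Indeed, if this holds for $h$, then (8) and (O1) make $u_{h+1}(\alpha)$ finite for some $\alpha<1$, and dominated convergence applies.

We can therefore choose $0<\alpha<1$ such that
$$u_{h_0}(\alpha)\le1\qquad\text{and}\qquad\sum_f2^{-\alpha l_f}-\pi(t_0)^\alpha\le1.$$
By induction, $u_h(\alpha)\le1$ for every $h$.

Programs with the same unannotated tree $t$ have the same stream. By admissibility and Kraft's inequality for the annotations, their total prior weight is at most $C\pi(t)$. Since $s\mapsto s^\alpha$ is subadditive,
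$$\sum_{|x|=n}P(x)^\alpha\le C^\alpha\quad\text{for all }n.$$
Jensen's inequality now gives $2^{-\alpha z_n}\le C^\alpha2^{-n}$. Hence $c\ge1/\alpha>1$. ∎

*Proof of Theorem 3.* In the informed model, bets do not affect tosses, and every toss is observed. If $x$ is the word of tosses in $h$, then $Q(h,a)$ equals $P(xa)$ plus a term independent of $a$. The agent thus bets on 0 whenever $P(0\mid x)\ge2/3$. By Theorems 2 and 1(b), the set of such $x$ is $\mu_p$-frequent. ∎

*Proof of Theorem 4.* **(a)** Choose an integer $H$ with $m(k)-k<H$ for all $k$. Fix $h$, and let $P$ be the mixture of $\rho$.

We use two transformations of programs.

- The first runs an environment on the actions of $h$, followed by bets on 1. For each step after $h$, it outputs 0 if the perception is $(0,0)$, and 1 otherwise.
- The second takes a stream, prepends the tosses of $h$, and runs the betting game with those tosses.

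Both are applications of fixed closed terms. They are therefore injective and have constant overhead. Consequently there is $K\ge1$ such that the following statements hold for all $y$ and $b$.

1. The environments consistent with $h[y]$ have weight at most $KP(y)$.
2. Those among them that are inconsistent with $h[y0^b]$ have weight at most $K(P(y)-P(y0^b))$.
3. The environments that obey the rules of the game, agree with $h$, and then toss $y0^b$ regardless of the bets have weight at least $P(y0^b)/K$.

Choose an integer $T>4HK^2+2H$, and put $b=(T+1)H$ and $\epsilon=1/(4HK^2)$. Suppose that $P(0^b\mid y)\ge1-\epsilon$, and write $h_j=h[y0^j]$. We claim that the agent strictly prefers 0 at some $h_j$ with $0\le j\le b$. Assume otherwise.

Divide all weights and values by $P(y)$. The three weights above are then at most $K$, at most $K\epsilon$, and at least $1/(2K)$, respectively.

Let $k_j$ be the step following $h_j$, and put $m_j=m(k_j)$. Let $Q_j(a,n)$ be the value of action $a$ at $h_j$ when rewards are counted through step $n$. Put $D_j=Q_j(0,m_j)$. Statements 1 and 3 give
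$$\frac1{2K}\le D_j\le HK\qquad(j<b).$$

Let $j\le b-2H$. By assumption, $Q_j(1,m_j)\ge D_j$. Take an optimal plan starting with 1. Environments inconsistent with $h_b$ contribute at most $HK\epsilon=1/(4K)$ to its value. In all the others, the plan perceives $(0,0)$ and earns nothing for as long as it bets on 1.

Since its value is at least $1/(2K)$, the plan must bet on 0 somewhere along that branch. Let the first such history be $h_{j'}$. Then $j<j'<j+H$, and
$$D_j\le Q_{j'}(0,m_j)+\frac1{4K}.$$

Any plan ending at step $m_j$ can be extended through step $m_{j'}$ by betting on 0. Because $j'\le b-H$, the added steps lie within the block $0^b$. By statement 3, each adds at least $1/(2K)$ to the value. Hence
$$D_{j'}\ge D_j-\frac1{4K}+\frac{m_{j'}-m_j}{2K}.$$

Apply this inequality $T$ times, starting from $j=0$. Each application starts at an index of at most $(T-1)H=b-2H$. The final index $j$ is at least $T$, so $m_j-m_0\ge T-H$. We obtain
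$$HK\ge D_j\ge\frac{T-H}{2K}-\frac T{4K}=\frac{T-2H}{4K}>HK,$$
a contradiction. This proves the claim.

By Theorems 2 and 1(b), the set of $y$ with $P(0^b\mid y)\ge1-\epsilon$ is $\mu_p$-frequent. The claim and Lemma 1 give (a).

**(b)** If the agent makes only finitely many mistakes, there is a finite history $h$ after which it always bets on 1. The subsequent tosses then never visit the set in (a). For each fixed $h$, this has probability zero, and there are only countably many histories. ∎

*Proof of Theorem 5.* **(a)** Add a literal for each nonempty word whose length is divisible by $b$. Its codeword is 1 followed by the blocks of the word, with a flag after each block telling whether it is the last.

A word of $k$ blocks costs $1+k(b+1)$ bits, so $c\le1+1/b$. The new codewords satisfy (O1) for every $\alpha>b/(b+1)$. Condition (O2) is preserved, because literals can be expanded into old terms. Theorem 2 gives $c>1$.

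**(b)** Let $N_j$ be the least $N\ge1$ with $f(N)>j$. For each $j\ge0$ and each word $v$ of length $2N_j^2$, add a literal for $v$ with codeword $1^{j+1}0v$. There is then $\kappa>0$, independent of $j$, such that
$$P(B)\ge\kappa\,2^{-j}\nu(B)\tag{9}$$
whenever $B$ depends only on the first $2N_j^2$ bits.

Choose $d$ with $2^{-d}\le1-p$. Let $F$ be an operator that produces its $t$-th bit from $t+d$ fresh input bits, approximating the probability $p$ to within $2^{-t-d}$. On a fair input, $F$ outputs any given word $x$ of length $N$ with probability at least
$$\mu_p(x)\prod_{t\ge1}(1-2^{-t})\ge\mu_p(x)/4.$$
For $N\ge d$, it reads at most $2N^2$ bits to do so.

Take $j=f(N)$, so that $N_j>N$. Compositionality and (9) give
$$P(x)\ge\tfrac14\,\kappa_F\,\kappa\,2^{-f(N)}\mu_p(x)\qquad(|x|=N).$$
The right-hand side of (6) is therefore at most $f(N)+O(1)$. A mistake after tosses $x$ requires $P(1\mid x)\le1/2$, and so has squared error at least $(p-1/2)^2$. Hence the expected number of mistakes is at most
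$$\frac{f(N)+O(1)}{2(p-1/2)^2}.\qquad∎$$
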